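# A short proof of confounder-robust identifiability of causal gene networks in Perturb-seq

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturb-seq experiments record noisy counts of gene expression after single genes are perturbed. Park and Li (2026) showed that, under a latent log-linear model, these counts identify the causal gene network despite unmeasured confounding, and that a quasi-likelihood regression on proxy expression levels recovers the edge coefficients. We give a short, self-contained proof of both results. A perturbation multiplies each latent expression level by a constant, and that constant factors out of the mean count. The matrix of log fold changes is therefore free of confounding, and the edges of the network are the nonzero off-diagonal entries of its inverse. The argument needs no analysis of directed paths, no causal ordering and no recovery of latent moments. It also shows that the regression does not require the ancestors of a gene to be found first.

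## 1 Introduction

Perturb-seq measures the transcriptomes of single cells after targeted CRISPR perturbations (Dixit et al., 2016; Replogle et al., 2022). One would like to use such data to decide which genes regulate which others directly. Expression is seen only through counts, however, and unmeasured cell states affect many genes at once. The first question is thus whether the distribution of the data determines the regulatory directed acyclic graph (DAG).

For linear systems whose variables are observed, the answer is classical. Kholodenko et al. (2002) obtain direct effects by inverting the matrix of responses to node-specific perturbations. Hyttinen, Eberhardt and Hoyer (2012) recover direct effects from experimental effects in the presence of confounders and cycles. Brown et al. (2025) apply a sparse approximate inverse to Perturb-seq data.

Park and Li (2026) treat a latent log-linear model with Poisson or negative binomial counts and confounders of unspecified distribution. Their Theorem 1 identifies descendants and ancestors, through two lemmas on "exclusive directed paths". A further theorem supplies a causal ordering. Their main result, Theorem 2, identifies the parents of a gene among its ancestors by quasi-maximum likelihood estimation (QMLE), with observable proxies standing in for latent conditional means. This account follows their main text. We have not seen their supplement, and nothing below relies on it.

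The simplest related proof known to us is that of Zhang and Li (2026, Theorem 3.1), for a Gaussian latent model with Poisson counts. They remove the covariate effects, recover the latent means from two moments of the counts, rescale the mean contrasts using acyclicity, and invert the resulting matrix. They point out that the last steps apply whenever the latent contrasts are identified. Their interventions are more general than those of Park and Li, but their moment formulas use Gaussianity, and their theorem does not concern the proxy regression. Chen, Pan and Shen (2026) obtain nonparametric results under different assumptions, which involve recorded proxies for the confounders.

In this paper we prove both theorems of Park and Li from one observation: *the logarithms of the normalized mean counts satisfy the same linear system as the latent log expression levels, with the disturbance replaced by a function of observed covariates.* Nothing latent then has to be recovered.

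The ingredients are not new. The matrix inversion is that of Kholodenko et al. The fact that a log link protects a treatment effect from omitted independent covariates goes back at least to Gail, Wieand and Piantadosi (1984). The quasi-likelihood step is the standard one (Wedderburn, 1974; Gourieroux, Monfort and Trognon, 1984). Our contribution is to show that these three elementary facts, each proved below, are all that the theorems require.

## 2 The statistical framework

### 2.1 Observed data and the DAG

For each cell we observe counts $Y=(Y_1,\dots,Y_p)^\top$, a sequencing depth $\ell>0$, covariates $X$, and guide indicators $D\in\{0,e_1,\dots,e_p\}$. Here $e_j$ is the $j$th unit vector, $D=e_j$ means that gene $j$ is targeted, and $D=0$ marks a control cell. We put $Z=(X,\ell)$ and write $U$ for the unmeasured confounders.

The network is a DAG $G$ on $[p]=\{1,\dots,p\}$, with parent, ancestor and descendant sets $pa(j)$, $anc(j)$ and $des(j)$. A quantity is *identifiable* if the law of $(Y,D,Z)$ determines it. Identities between random variables hold almost surely, and $\log$ and $\exp$ act on vectors coordinatewise.

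### 2.2 Measurement and expression models

We use the model of Park and Li. Given the true expression levels $\mu=(\mu_1,\dots,\mu_p)^\top$ and $(D,Z)$, the count $Y_j$ is Poisson, or negative binomial with dispersion $\phi_j$, and

$$\mathbb E[Y_j\mid \mu,D,Z]=\ell\mu_j. \tag{1}$$

In matrix form, their structural equations are

$$\log\mu=\Theta\log\mu+TD+W,\qquad W=\theta_0+BX+\Gamma U+\epsilon. \tag{2}$$

Here $\Theta=(\theta_{jk})$ has $\theta_{jk}=0$ for $k\notin pa(j)$, and $T=\operatorname{diag}(\tau_1,\dots,\tau_p)$. The noise $\epsilon$ is independent of $(D,Z,U)$, and $D\perp\!\!\!\perp U\mid Z$. Consequently $D\perp\!\!\!\perp W\mid Z$.

Since $G$ is acyclic, $\Theta$ has zero diagonal and $\Theta^p=0$, so $I-\Theta$ is invertible. Define

$$M=(I-\Theta)^{-1}T,\qquad \mu^0=\exp\{(I-\Theta)^{-1}W\},\qquad \eta_k=\log\mathbb E[Y_k/\ell\mid D,Z]. \tag{3}$$

The vector $\mu^0$ is the expression that the cell would have without perturbation. The variables $\eta=(\eta_1,\dots,\eta_p)^\top$ are the *proxies* of Park and Li, and they are determined by the observed law.

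## 3 Identifiability of the gene network

The nondegeneracy assumption is that of Park and Li. It allows effects along different paths to cancel.

**Assumption 1 (Nonzero effects).** For every $j\in[p]$, $\tau_j\ne0$, and $\theta_{jk}\neq0$ whenever $k\in pa(j)$.

Their statements also presuppose three conditions, which we make explicit and discuss in Remark 1.

- **(C1) Each gene is intervened on.** For each $j$, the set $O_j$ of values $z$ with $\mathbb P(D=e_j\mid Z=z)>0$ and $\mathbb P(D=0\mid Z=z)>0$ has positive probability.
- **(C2) The proxies are finite.** For each $k$, $\mathbb E[Y_k\mid D,Z]<\infty$.
- **(C3) Depth acts on the mean only as an offset.** For each $k$, $\mathbb E[\mu_k^0\mid X,\ell]=\mathbb E[\mu^0_k\mid X]$.

**Theorem 1 (Descendants and ancestors).** *Under Assumption 1, (C1) and (C2), the sets $des(j)$ and $anc(j)$ are identifiable for every $j$. So are $G$, $\Theta$ and $T$.*

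For the second theorem we specify the population QMLE problem. Let $V:(0,\infty)\to(0,\infty)$ be any continuous working variance function, and let

$$q(y,m)=\int_1^m\frac{y-s}{V(s)}\,ds .$$

Up to terms free of $m$, the choices $V(s)=s$ and $V(s)=s+\phi s^2$ give the Poisson and negative binomial log-likelihoods. For gene $j$, put $m^*=\mathbb E[Y_j\mid D,Z]$. The QMLE problem is to maximize

$$Q(m)=\mathbb E\big[\,\mathbb E\{q(Y_j,m)-q(Y_j,m^*)\mid D,Z\}\big]$$

over a family of working means $m=m(D,Z)$. The subtracted term does not involve $m$ and serves only to avoid integrability conditions.

**Theorem 2 (Parents).** *Suppose that Assumption 1 and (C1)–(C3) hold, together with either*

$$\text{(A1)}\quad U=\beta_{0u}+B_u^\top X+\epsilon_u\ \text{ with }\ \epsilon_u\perp\!\!\!\perp X,\qquad\text{or}\qquad \text{(A1}'\text{)}\quad U\perp\!\!\!\perp X.$$

*Then for each $j$ there are constants $\theta_{j0}^*$ and $\beta_j^*$ such that*

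$$\log\mathbb E[Y_j\mid D,X,\ell]=\log\ell+\theta_{j0}^*+\beta_j^{*\top}X+\tau_jD_j+\sum_{k\in pa(j)}\theta_{jk}\eta_k. \tag{4}$$

*Moreover, let $pa(j)\subseteq S\subseteq[p]\setminus\{j\}$. The QMLE problem with working means*

$$m=\ell\exp\Big\{a+c^\top X+tD_j+\sum_{k\in S}b_k\eta_k\Big\} \tag{5}$$

*has a solution $(a,c,t,b)$, and every solution has $t=\tau_j$ and $b_k=\theta_{jk}$ for all $k\in S$. Hence $pa(j)=\{k\in S:b_k\ne0\}$, and the DAG is recovered.*

The case $S=anc(j)$ is Theorem 2 of Park and Li. The case $S=[p]\setminus\{j\}$ requires no prior knowledge of the graph.

**Remark 1 (On the conditions).** Condition (C1) says that perturbed and control cells can be compared at a common value of $(X,\ell)$, as the descendant test of Park and Li requires. For Theorem 2, our proof uses only the weaker, usual rank condition that no nonzero linear combination of the $D_j$ is an affine function of $X$. Without some such condition both theorems are false (Section S2).

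Condition (C2) is needed to write down (4). The descendant and ancestor sets remain identifiable without it (Section S1).

Condition (C3) is implicit in Park and Li's notation $\eta_k(D,X)$, which has no argument $\ell$. It holds, for example, if $U\perp\!\!\!\perp\ell\mid X$. It is also a consequence of (4) (Section S2), so it excludes no model in which their conclusion is true.

## 4 DAG identification from mean counts

This section contains the complete proofs of Theorems 1 and 2.

### 4.1 The proxies

**Lemma 1.** *Under (C2), with $h_k(Z)=\log\mathbb E[\mu_k^0\mid Z]$,*

$$\eta=MD+h(Z). \tag{6}$$

*Proof.* Solving (2) gives $\mu_k=e^{(MD)_k}\mu_k^0$. As a function of $W$, the vector $\mu^0$ is independent of $D$ given $Z$. By (1),

$$\mathbb E[Y_k/\ell\mid D,Z]=\mathbb E[\mu_k\mid D,Z]=e^{(MD)_k}\,\mathbb E[\mu_k^0\mid Z].$$

Both sides are positive and finite, and we take logarithms. ∎

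We use (C1) only through the following implication, for $w\in\mathbb R^p$ and measurable $g$:

$$w^\top D=g(Z)\quad\Longrightarrow\quad w=0. \tag{7}$$

Indeed, for almost every $z\in O_j$, the control cells give $g(z)=0$ and the cells with $D=e_j$ give $g(z)=w_j$.

### 4.2 Identification of the descendant sets

*Proof of Theorem 1.* Two models with the same observed law have the same $\eta$. By (6), their matrices satisfy $(M-M')D=h'(Z)-h(Z)$, so $M=M'$ by (7). Thus $M$ is identifiable. Its $j$th column is the vector of log fold changes between cells with $D=e_j$ and controls with the same $Z$. By (3) and Assumption 1,

$$M^{-1}=T^{-1}(I-\Theta). \tag{8}$$

The $(j,j)$ entry of this matrix is $1/\tau_j$, and the $(j,k)$ entry is $-\theta_{jk}/\tau_j$ for $k\ne j$. This determines $T$ and $\Theta$. By Assumption 1 the nonzero entries of $\Theta$ are exactly the edges of $G$, and $G$ determines $des(j)$ and $anc(j)$. ∎

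### 4.3 Identification of the parent sets

*Proof of Theorem 2.*

**The mean function.** Condition (A1′) is the case $\beta_{0u}=0$, $B_u=0$ of (A1), so assume (A1). Then $\log\mu^0=f(X)+R$, where $f$ is affine and $R=(I-\Theta)^{-1}(\Gamma\epsilon_u+\epsilon)$. The vector $R$ is independent of $X$, because $\epsilon_u\perp\!\!\!\perp X$ and $\epsilon\perp\!\!\!\perp(X,\epsilon_u)$. By (C3),

$$h_k(Z)=f_k(X)+\log\mathbb E e^{R_k},$$

so $h$ is affine in $X$. Multiplying (6) by $I-\Theta$ gives

$$\eta=\Theta\eta+TD+(I-\Theta)h(Z).$$

Since $m^*=\ell e^{\eta_j}$, row $j$ of this identity is (4).

**The maximizers.** As $q$ is affine in $y$,

$$Q(m)=\mathbb E\int_{m^*}^{m}\frac{m^*-s}{V(s)}\,ds.$$

The integral is zero where $m=m^*$ and negative elsewhere. By (4), $m^*$ belongs to the family (5). Maximizers therefore exist, and they are exactly the parameters for which $m=m^*$ almost surely.

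**The coefficients.** Take any maximizer and set $b_k=0$ for $k\notin S$. The equality $m=m^*$ reads

$$(e_j-b)^\top\eta-tD_j=a+c^\top X.$$

By (6), $\{(e_j-b)^\top M-te_j^\top\}D$ is then an affine function of $X$. Hence $(e_j-b)^\top M=te_j^\top$ by (7), and (8) gives

$$(e_j-b)^\top=\frac{t}{\tau_j}\,e_j^\top(I-\Theta).$$

Since $b_j=\theta_{jj}=0$, coordinate $j$ gives $t=\tau_j$. The other coordinates then give $b_k=\theta_{jk}$. The description of $pa(j)$ follows from Assumption 1. ∎

## 5 Discussion

The proof is shorter than the route of Park and Li because it finds the edges first. Ancestral relations are read off the graph, so neither the path lemmas nor the ordering theorem is needed. Cancellation between paths may create zeros in $M$, but it has no effect on (8). The latent means $\mathbb E[\log\mu_k\mid D,X]$, for which the proxies were introduced, never appear, because the proxies satisfy the structural system themselves.

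Compared with the argument of Zhang and Li, the proof of Theorem 1 keeps the solution of the linear system and the final inversion. The single display in the proof of Lemma 1 replaces both the identification of covariate effects and the Poisson–lognormal moment calculation. No rescaling by a triangularity argument is needed either. Their additional steps have a purpose in their setting, where an intervention may change coefficients and noise covariances, and we do not claim to reprove their theorem.

Section 4 uses the measurement model only through (1). It uses acyclicity only to ensure that $\Theta$ has zero diagonal and that $I-\Theta$ is invertible. Both theorems therefore hold for every count distribution satisfying (1), and for networks with feedback that have these two properties. They are population statements and do not address how the choice of $S$ affects precision in finite samples.

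## Supplementary material

The following arguments support Remark 1. They are not used in Section 4.

### S1 Descendants without finite means

Assume only Assumption 1 and (C1). A count with mean $s$ equals zero with probability $\psi_k(s)=e^{-s}$ in the Poisson model, and $\psi_k(s)=(1+\phi_ks)^{-1/\phi_k}$ in the negative binomial model. As in Lemma 1,

$$\mathbb P(Y_k=0\mid D=d,Z)=\mathbb E\big[\psi_k(\ell e^{(Md)_k}\mu_k^0)\mid Z\big].$$

Since $\psi_k$ is strictly decreasing, the values at $d=e_j$ and $d=0$ agree on $O_j$ if and only if $M_{kj}=0$. The zero pattern of $M$ is thus identifiable.

Associate with a square matrix $A$ the graph that has an edge $j\to k$ whenever $k\neq j$ and $A_{kj}\ne0$. If a polynomial in $A$ has a nonzero off-diagonal $(k,j)$ entry, this graph contains a directed path from $j$ to $k$. By the Cayley–Hamilton theorem, $M$ and $M^{-1}$ are polynomials in each other. This gives the standard fact that their graphs have the same descendant and ancestor sets. By (8), the graph of $M^{-1}$ is $G$, which proves the claim. It also recovers Park and Li's rule of collecting descendants of descendants.

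### S2 The design and depth conditions

*Some design condition is necessary.* Take $X=D$, $\theta_0=0$, $B=0$, $\Gamma=0$ and $\epsilon\sim N(0,I)$, with any DAG. Given $(D,Z)$, the vector $\log\mu$ is normal with mean $MD$ and a fixed positive definite covariance $\Sigma$. For small $\delta>0$, let $U'\sim N(0,\Sigma-\delta I)$ and $\epsilon'\sim N(0,\delta I)$ be independent of each other and of $(D,Z)$. The model

$$\log\mu=TD+(M-T)X+U'+\epsilon'$$

has the same observed law, satisfies Assumption 1 and (A1′), and has no edges.

*The mean function implies (C3).* Suppose that (4) holds for every $j$. Then $(I-\Theta)\eta-TD$ is affine in $X$. By Lemma 1 this vector equals $(I-\Theta)h(Z)$. Hence $\mathbb E[\mu_k^0\mid X,\ell]=e^{h_k(Z)}$ is a function of $X$ alone, and conditioning on $X$ gives (C3).
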